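\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SAtt}{\mathsf{SAtt}}
\newcommand{\soft}{\mathsf{softm}}

\title{Small Value Weights Keep Attention Near the Identity:\\
A Short Proof of Layer Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large language models are built by stacking attention layers. The layer
collapse theorem of [Alman and Song 2025] limits what stacking achieves when
the weights are small: a Self Attention Network with skip connections and
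weights bounded by $\eta$ agrees with some one-layer network up to error
$O(\eta)\|X\|_\infty$, on every input $X$. Their argument goes through rank
collapse, perturbation bounds for softmax, and Lipschitz bounds for attention.

We prove the theorem in a few lines, with none of these tools. Attention
takes averages, so each layer moves its input only slightly, and the whole
network stays close to the identity map, which is a one-layer network. The
proof gives an explicit constant and needs no bound on the query weights, the
key weights, the input or the sequence length. A separate lower bound shows
that, for small weights, its dependence on $\eta$, the depth, the number of
heads and the hidden dimension is optimal.
\end{abstract}

\section{Introduction}

Transformers \cite{vsp+17} process a sequence of $n$ tokens, each a vector in
$\R^d$, by passing it through many layers of attention. Within a layer, every
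token forms a weighted average of all the tokens, and a learned linear map is
applied to that average.

\begin{definition}[Softmax attention head]\label{def:head}
For an input $X\in\R^{n\times d}$ and query, key and value weights
$Q,K,V\in\R^{d\times d}$, set
\begin{align*}
\SAtt(X,Q,K,V):=\soft(XQK^\top X^\top)\,XV,
\qquad\text{where}\quad
\soft(A)_{i,j}:=\frac{\exp(A_{i,j})}{\sum_{k=1}^n\exp(A_{i,k})}.
\end{align*}
\end{definition}

\paragraph{Rank Collapse and Layer Collapse}
Dong, Cordonnier, and Loukas \cite{dcl21} proved that a stack of attention
layers with small weights and no skip connections drives its input toward a
rank-one matrix. They also noted that skip connections can prevent this, since
zero value weights then give the identity map. Prompted by that example, Alman
and Song \cite{as25} introduced \emph{layer collapse}, the property that a deep
network is well approximated by a network of depth one. Their main result is
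the following.

\begin{theorem}[Layer collapse, informal; Theorem 5.3 of \cite{as25}]
\label{thm:informal}
Fix the depth $L$ and the number of heads $H$. Every Self Attention Network
$S$ with skip connections and weights bounded by $\eta$ in $\ell_\infty$ norm
admits a one-layer network $S'$, also with a skip connection, satisfying
$\|S(X)-S'(X)\|_\infty\le O(\eta)\cdot\|X\|_\infty$ for all $X$.
\end{theorem}

The argument of \cite{as25}, developed over fourteen lemmas, removes one layer
at a time. It bounds the distance from a head's output to a rank-one matrix,
bounds the effect of that output on the next softmax, and carries the error
through the remaining layers by Lipschitz estimates.

\paragraph{Comparing with the Identity Is Enough}
Those tools are needed to compare attention on two different inputs. We never
make such a comparison. Instead, we follow a single forward pass and measure
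how far it gets from its starting point. A layer changes its input $Z$ by at
most $Hd\eta\|Z\|_\infty$, whatever its attention matrices are, and summing
over the layers gives
\begin{align}\label{eq:intro}
\|S(X)-X\|_\infty\le\big((1+Hd\eta)^L-1\big)\cdot\|X\|_\infty .
\end{align}
The identity is a one-layer network, so Theorem~\ref{thm:informal} follows.

The ingredients are not new. The identity network is the example of
\cite{dcl21}, and the summation is the standard discrete Gr\"onwall argument.
Up to the factor $d$, the one-layer estimate and the resulting growth bound
occur in \cite[Lemma D.7]{as25}, where they serve to check the hypotheses of
other lemmas. Our observation is that this estimate, which we prove from
scratch, already gives the whole theorem.

\paragraph{The Constant in $O(\eta)$}
For $\eta\le1$, which \cite[Lemma C.2]{as25} also assumes, the factor in
Eq.~\eqref{eq:intro} is $O(\eta)$ uniformly in $n$ and $X$. The constant
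depends on $d$, whereas the estimates in \cite{as25} do not. The reason is that
they use $\|AB\|_\infty\le\|A\|_\infty\|B\|_\infty$ (their Fact 3.3). This
inequality holds for the induced $\ell_\infty$ norm, but it fails for the
entrywise norm that they define: the square of the $d\times d$ all-ones matrix
has entries $d$. We therefore treat both norms.

In the induced norm, our proof gives the theorem with a constant independent
of $d$ (Remark~\ref{rem:induced}). In the entrywise norm, the statement with a
constant independent of $d$ is false, as the next result shows.

\begin{theorem}[Tightness, informal]\label{thm:lower:informal}
For $n,L\ge2$, some $L$-layer, $H$-head network with weights bounded entrywise
by $\eta$ cannot be approximated by any one-layer network with relative error
below $\frac12((1+Hd\eta)^{L-1}-1)$.
\end{theorem}

This quantity is at least $\frac12(L-1)Hd\eta$, and for $L\ge3$ it is
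superlinear as $\eta\to\infty$. So no proof of Theorem~\ref{thm:informal} in
the entrywise norm can avoid the factor $d$ or the restriction to bounded
$\eta$. Theorem~\ref{thm:lower:informal} is included only to show that the
short proof loses nothing; that proof does not use it.

\medskip\noindent{\bf Roadmap.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:preli}
fixes the notation and the model. Section~\ref{sec:collapse} contains the
complete proof of Theorem~\ref{thm:informal}, and Section~\ref{sec:conclusion}
concludes. The lower bounds are in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Collapse in Attention Networks}
Following \cite{dcl21}, rank collapse has been studied in connection with
vanishing gradients \cite{nab+22}, attention masks and layer normalization
\cite{waw+24}, and the strength of the skip connection \cite{aszo24}. Recent
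studies of rank across depth \cite{cir26,eve26} cite \cite{as25}, but we know
of no argument for the layer collapse theorem other than the original one.

\paragraph{Residual Networks Near the Identity}
It is well known that small residual branches make a network behave like the
identity. ReZero \cite{bmm+21} uses this as an initialization scheme. Marion,
Fermanian, Biau, and Vert \cite{mfbv25} determine which scalings of a random
residual network lead to the identity and which to explosion. They bound the
same relative displacement as Eq.~\eqref{eq:intro}, under probabilistic
assumptions that do not cover attention.

\paragraph{Attention as Averaging}
Bounding the output of a head by using that its attention weights form a
probability vector is a standard step; see \cite{ode26} for a recent instance.
Our lower bound uses the familiar limit in which softmax concentrates on the
largest scores, known as saturated attention \cite{mss22}.

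\section{Preliminaries}\label{sec:preli}

Section~\ref{sec:preli:notation} sets up notation, and
Section~\ref{sec:preli:network} recalls the model of \cite{as25}.

\subsection{Basic Notation}\label{sec:preli:notation}

We write $[n]:=\{1,\dots,n\}$, and $\one_d$ is the all-ones vector in $\R^d$.
For a matrix $A$, the entrywise norm is $\|A\|_\infty:=\max_{i,j}|A_{i,j}|$.
A matrix is \emph{row-stochastic} if its entries are nonnegative and each row
sums to $1$. By Definition~\ref{def:head}, $\soft(A)$ is row-stochastic for
every $A$.

\subsection{Self-Attention Network}\label{sec:preli:network}

\begin{definition}\label{def:network}
A Self Attention Network $S$ with skip connections, $L$ layers and $H$ heads
is given by weights $Q_{\ell,h},K_{\ell,h},V_{\ell,h}\in\R^{d\times d}$ for
$\ell\in[L]$ and $h\in[H]$. On input $X\in\R^{n\times d}$ it outputs
$S(X):=X_L$, where $X_0:=X$ and
\begin{align*}
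X_\ell:=X_{\ell-1}+\sum_{h=1}^H
\SAtt(X_{\ell-1},Q_{\ell,h},K_{\ell,h},V_{\ell,h}).
\end{align*}
\end{definition}

Below, ``network'' means a network of this form unless we say otherwise.

\section{Layer Collapse Property}\label{sec:collapse}

Section~\ref{sec:collapse:head} bounds the output of one head, and
Section~\ref{sec:collapse:main} sums that bound to prove the theorem.

\subsection{The Output of One Head}\label{sec:collapse:head}

\begin{lemma}\label{lem:head}
Let $Z\in\R^{n\times d}$ and $Q,K,V\in\R^{d\times d}$ with
$\|V\|_\infty\le\eta$. Then
$\|\SAtt(Z,Q,K,V)\|_\infty\le d\eta\,\|Z\|_\infty$.
\end{lemma}

\begin{proof}
The output is $PZV$ for a row-stochastic matrix $P$, and each entry satisfies
\begin{align*}
|(PZV)_{i,j}|
\le\sum_{k=1}^nP_{i,k}\sum_{r=1}^d|Z_{k,r}|\,|V_{r,j}|
\le d\eta\,\|Z\|_\infty,
\end{align*}
where the first step is the triangle inequality and the second uses
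$\sum_kP_{i,k}=1$.
\end{proof}

\subsection{Putting the Layers Together}\label{sec:collapse:main}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Let $S$ be a network with $L$ layers and $H$ heads such that
$\|V_{\ell,h}\|_\infty\le\eta$ for all $\ell,h$, and put $\rho:=Hd\eta$. Let
$S'$ be the one-layer network whose weights are all zero. Then for every $n$
and every $X\in\R^{n\times d}$,
\begin{align*}
\|S(X)-S'(X)\|_\infty\le\big((1+\rho)^L-1\big)\cdot\|X\|_\infty .
\end{align*}
The factor $(1+\rho)^L-1$ is $O(\eta)$: it is at most $(1+Hd)^L\cdot\eta$ if
$\eta\le1$, and at most $2LHd\cdot\eta$ if $\eta\le1/(LHd)$.
\end{theorem}

\begin{proof}
Summing Lemma~\ref{lem:head} over the heads gives
$\|X_\ell-X_{\ell-1}\|_\infty\le\rho\|X_{\ell-1}\|_\infty$. By induction,
$\|X_\ell\|_\infty\le(1+\rho)^\ell\|X\|_\infty$. Since $S'(X)=X_0$, we get
\begin{align}\label{eq:sum}
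\|S(X)-S'(X)\|_\infty
\le\sum_{\ell=1}^L\|X_\ell-X_{\ell-1}\|_\infty
\le\sum_{\ell=1}^L\rho(1+\rho)^{\ell-1}\|X\|_\infty
=\big((1+\rho)^L-1\big)\|X\|_\infty,
\end{align}
where the first step is the triangle inequality, the second combines the two
bounds above, and the last sums a geometric series.

If $\eta\le1$, expand $(1+Hd\eta)^L-1$ and use $\eta^k\le\eta$ for $k\ge1$.
If $L\rho\le1$, use $(1+\rho)^L-1\le e^{L\rho}-1\le2L\rho$.
\end{proof}

This finishes the proof of layer collapse. The same lines give three variants.

\begin{remark}[Induced norm]\label{rem:induced}
Suppose weights, inputs and errors are all measured in the induced norm
$\|A\|_{\infty\to\infty}:=\max_i\sum_j|A_{i,j}|$. This norm is
submultiplicative and equals $1$ on row-stochastic matrices, so
$\|PZV\|_{\infty\to\infty}\le\eta\|Z\|_{\infty\to\infty}$. With this in place
of Lemma~\ref{lem:head}, Theorem~\ref{thm:main} holds with $\rho=H\eta$, and
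$d$ disappears from all the bounds.
\end{remark}

\begin{remark}[Keeping a layer of $S$]\label{rem:keep}
One may want $S'$ to be a layer of $S$, as in \cite{as25}. Any single layer
moves $X$ by at most $\rho\|X\|_\infty$, so any of them will do, at the cost
of adding $\rho$ to the factor. If we keep the first layer, then $S'(X)=X_1$
and the term $\ell=1$ drops out of Eq.~\eqref{eq:sum}. The factor then improves
to $(1+\rho)((1+\rho)^{L-1}-1)$.
\end{remark}

\begin{remark}[Missing skip connections]
If one or more layers of $S$ have no skip connection, Lemma~\ref{lem:head}
gives $\|S(X)\|_\infty\le\rho(1+\rho)^{L-1}\|X\|_\infty$. So layer collapse
still holds, with $S'$ a single layer with zero weights and no skip connection.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Layer collapse follows from the triangle inequality and the fact that
attention takes averages. It is caused by small value weights alone, and it
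does not rely on rank collapse. The proof applies unchanged to any rule that
produces row-stochastic attention matrices, including masked attention and
rescaled scores.

\appendix
\bigskip
\begin{center}\textbf{\LARGE Appendix}\end{center}

\noindent{\bf Roadmap.}
Section~\ref{sec:rank_one} computes attention on inputs with equal columns.
Section~\ref{sec:tight} uses these inputs to prove the lower bounds.
Section~\ref{sec:limitations} describes the limits of our results.

\section{Attention on Inputs with Equal Columns}\label{sec:rank_one}

Let $J:=\one_d\one_d^\top$. For $x\in\R^n$ and $u\in\R$, define
\begin{align*}
\mu_x(u):=\frac{\sum_{j=1}^nx_je^{ux_j}}{\sum_{j=1}^ne^{ux_j}}.
\end{align*}
Then $\mu_x(0)$ is the mean of $x$, and $\mu_{tx}(u)=t\mu_x(tu)$.

\begin{lemma}\label{lem:scalar}
Let $T$ be a one-layer network with heads $(Q_h,K_h,V_h)$. Put
$a_h:=\one_d^\top Q_hK_h^\top\one_d$ and $v_h:=(\one_d^\top V_h)_1$. For every
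$x\in\R^n$, the following hold.
\begin{itemize}
\item {\bf Part 1.} $T(x\one_d^\top)_{1,1}=x_1+\sum_hv_h\,\mu_x(a_hx_1)$.
\item {\bf Part 2.} If $T$ has $H$ heads, all with $V_h=\eta J$ and $a_h=a$,
then $T(x\one_d^\top)=y\one_d^\top$, where $y_i=x_i+Hd\eta\cdot\mu_x(ax_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
The score matrix of head $h$ is $a_hxx^\top$, so row $i$ of its output is
$\mu_x(a_hx_i)\,\one_d^\top V_h$. Sum over $h$ and add the skip connection.
For Part 2, use $\one_d^\top J=d\one_d^\top$.
\end{proof}

\begin{fact}\label{fac:limit}
If $z=(p,\dots,p,q)\in\R^n$, then
\begin{align*}
\mu_z(u)=p+\frac{q-p}{1+(n-1)e^{-u(q-p)}}.
\end{align*}
In particular, if $(p,q)\to(\bar p,\bar q)$ with $\bar p<\bar q$, then
$\mu_z(u)\to\bar q$ when $u\to+\infty$ at the same time, and
$\mu_z(u)\to\bar p$ when $u\to-\infty$.
\end{fact}

\section{Tightness Property}\label{sec:tight}

Section~\ref{sec:tight:main} proves Theorem~\ref{thm:lower:informal} using
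large inputs. Section~\ref{sec:tight:bounded} shows that the dependence on $d$
remains necessary for bounded inputs. In both, the one-layer network $S'$ may
have any finite number of heads and weights of any size.

\subsection{A Matching Lower Bound}\label{sec:tight:main}

\begin{theorem}[Formal version of Theorem~\ref{thm:lower:informal}]
\label{thm:lower}
Let $n,L\ge2$, $H,d\ge1$, $\eta>0$ and $\rho:=Hd\eta$. There is a network $S$
with $L$ layers, $H$ heads and all weights bounded entrywise by $\eta$ such
that every one-layer network $S'$ satisfies
\begin{align*}
\epsilon:=\sup_{X\in\R^{n\times d},\,X\ne0}
\frac{\|S(X)-S'(X)\|_\infty}{\|X\|_\infty}
\ge\frac12\big((1+\rho)^{L-1}-1\big).
\end{align*}
\end{theorem}

For $\rho\le1$, this matches Remark~\ref{rem:keep} within a factor of $4$, at
every depth $L\ge2$.

\begin{proof}
Give every head of $S$ the value matrix $\eta J$. Set $Q=K=0$ in the first
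layer. Set $Q=K=\eta J$ in the later layers, so that their heads have
$a=\eta^2d^3>0$. For $s\in(0,1)$ and $t>0$, define
\begin{align*}
x(s):=(-s,\dots,-s,1)\in\R^n,\qquad
X(s,t):=t\,x(s)\one_d^\top,\qquad
m(s):=\frac{1-(n-1)s}{n}.
\end{align*}
Thus $\|X(s,t)\|_\infty=t$, and $m(s)$ is the mean of $x(s)$. We compare
\begin{align*}
f(s):=\lim_{t\to\infty}\frac{S(X(s,t))_{1,1}}{t}
\qquad\text{and}\qquad
g(s):=\lim_{t\to\infty}\frac{S'(X(s,t))_{1,1}}{t}.
\end{align*}

{\bf Step 1: $g$ is continuous.}
By Part 1 of Lemma~\ref{lem:scalar},
$S'(X(s,t))_{1,1}/t=-s+\sum_hv_h\,\mu_{x(s)}(-a_hst^2)$. By
Fact~\ref{fac:limit}, the limit exists and equals
\begin{align*}
g(s)=-s-s\sum_{h:a_h>0}v_h+\sum_{h:a_h<0}v_h+m(s)\sum_{h:a_h=0}v_h,
\end{align*}
which is an affine function of $s\in(0,1)$.

{\bf Step 2: $f$ has a jump.}
By Part 2 of Lemma~\ref{lem:scalar}, the output of each layer of $S$ has the
form $t\,z\one_d^\top$ with $z=(p,\dots,p,q)$. The first layer gives
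\begin{align*}
p_1=-s+\rho\,m(s),\qquad q_1=p_1+1+s,
\end{align*}
and each later layer acts by
\begin{align}\label{eq:update}
(p,q)\mapsto\big(p+\rho\,\mu_z(at^2p),\;q+\rho\,\mu_z(at^2q)\big).
\end{align}
The value $p_1$ is strictly decreasing in $s$ and vanishes at
$s_*:=\rho/(n+(n-1)\rho)\in(0,1)$. Fix $s\ne s_*$ close enough to $s_*$ that
$q_1>0$. We let $t\to\infty$ and apply Fact~\ref{fac:limit} to
Eq.~\eqref{eq:update}, by induction on the layer.
\begin{itemize}
\item If $s<s_*$, then $0<p_1<q_1$. The limiting update is
$(p,q)\mapsto(p+\rho q,\,q+\rho q)$, which preserves both $0<p<q$ and the
difference $q-p$. Hence $f(s)=(1+\rho)^{L-1}q_1-(1+s)$.
\item If $s>s_*$, then $p_1<0<q_1$. The limiting update is
$(p,q)\mapsto(p+\rho p,\,q+\rho q)$, which preserves $p<0<q$. Hence
$f(s)=(1+\rho)^{L-1}p_1$.
\end{itemize}
So at $s_*$ the function $f$ has right limit $0$ and left limit
$\Delta:=((1+\rho)^{L-1}-1)(1+s_*)$.

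{\bf Step 3: comparison.}
By the definition of $\epsilon$, we have $|f(s)-g(s)|\le\epsilon$ for all
$s\ne s_*$ near $s_*$. Letting $s\to s_*$ from each side gives
$|g(s_*)|\le\epsilon$ and $|\Delta-g(s_*)|\le\epsilon$. Therefore
$2\epsilon\ge\Delta\ge(1+\rho)^{L-1}-1$.
\end{proof}

\subsection{Bounded Inputs}\label{sec:tight:bounded}

\begin{lemma}\label{lem:bounded}
Let $d\ge1$, $\eta:=1/d$, $x:=(0,2,-1,-1)$ and $X:=x\one_d^\top$, so that
$\|X\|_\infty=2$. There is a two-layer, one-head network $S$ with all weights
bounded entrywise by $\eta$ such that $\|S(X)-S'(X)\|_\infty\ge7/60$ for every
one-layer network $S'$.
\end{lemma}

\begin{proof}
The vector $x$ has first entry $0$ and mean $0$, so Part 1 of
Lemma~\ref{lem:scalar} gives $S'(X)_{1,1}=0$ for every $S'$.

Let $e_1$ be the first standard basis vector of $\R^d$. In both layers of $S$,
take $K=\eta\one_de_1^\top$, $Q=(\ln2)K$ and $V=\eta J$. Part 2 of
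Lemma~\ref{lem:scalar} applies with $a=\ln2$ and $Hd\eta=1$. The function
\begin{align*}
\mu_x(u\ln2)=\frac{2\cdot4^u-2\cdot2^{-u}}{1+4^u+2\cdot2^{-u}}
\end{align*}
takes the values $0$, $9/5$ and $-2/3$ at $u=0$, $2$ and $-1$. The first layer
therefore outputs $y\one_d^\top$ with $y=(0,\,19/5,\,-5/3,\,-5/3)$. Since
$y_1=0$, the second layer gives $S(X)_{1,1}=\mu_y(0)=7/60$.
\end{proof}

As $d\to\infty$, the bound $\eta$ tends to $0$ while the error stays at least
$7/60$. So even on bounded inputs, the entrywise version of
Theorem~\ref{thm:informal} cannot hold with a constant independent of $d$.

\section{Limitations}\label{sec:limitations}

Like the main theorem of \cite{as25}, our results concern networks without MLP
or normalization layers. Theorem~\ref{thm:lower} is a worst-case statement over
weights and inputs. It does not rule out a better dependence on $d$ for random
weights, or a better dependence on $\eta$ when $d$ and $\|X\|_\infty$ are both
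bounded.

\end{document}
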